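# Steering memory of a pendulum actuated spherical robot and its removal by speed control

Claude

*Autonomous unpublished manuscript*

## Abstract

A pendulum-actuated spherical robot is teleoperated by commanding a forward speed and a pendulum angle, on the understanding that these two numbers fix the turning radius. We ask whether the same command always produces the same turn. In the no-slip model of Singhal, Modi, Gupta and Vachhani, which has no yoke pitch and no pivoting friction, it does not. At constant nonzero speed, small steering steps that are each allowed to settle leave a bias whose leading term is proportional to the sum of their cubes. No smooth time-invariant pendulum controller whose linearization steers the robot and damps its wobble can prevent a bias from accumulating. Commands of amplitude $\varepsilon$ create a small prescribed bias in a time of order $\varepsilon^{-3}$, and no faster. With a proportional speed loop and one nondegeneracy condition, the sharp order is $\varepsilon^{-2}\log(1/\varepsilon)$. We then remove the effect exactly by regulating a corrected speed. For a robot that starts straight and upright, this makes the precession rate a fixed function of the lean and pendulum angles, for every pendulum torque and every lean below $90^\circ$.

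## Nomenclature

| Symbol | Meaning |
|---|---|
| $\phi,\theta,\psi,\beta$ | Heading, lean, forward spin and relative pendulum angles |
| $\alpha,\ a,\ \sigma$ | $\theta+\beta,\ \ \sin\alpha,\ \ \dot\psi\cos\theta$ |
| $T_s,\ T_p$ | Rolling torque and pendulum torque |
| $s,\ \eta,\ b$ | Speed command $s\neq0$, speed error $\dot\psi-s$, steering command |
| $m_h,m_y,m_p;\ I_h,I_y,I_p$ | Masses and inertias of hull, yoke and pendulum |
| $r_h,\ r_p$ | Hull radius and offset of the pendulum's center of mass, $0<r_p<r_h$ |
| $M,\ H,\ J$ | $(m_h+m_y+m_p)r_h^2,\ \ I_h+M,\ \ I_p+m_pr_p^2$ |
| $k,\ G$ | $m_pr_pr_h,\ \ m_pr_pg$ |
| $I_0,\ \mu,\ \chi$ | $I_h+2I_y,\ \ I_h/I_0,\ \ k/I_0$ |
| $J_1,\ J_2$ | $H+I_y-k,\ \ J-k$ (both $J_1$ and $J_1+J_2$ are positive) |
| $S,\ D$ | $\mu(H-k)s^2>0,\ \ J_1G-J_2S$ |
| $\omega$ | Wobble frequency, $\omega^2=(G+S)/(J_1+J_2)$ |
| $v,\ c$ | Corrected speed and steering bias, defined in (6) |

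## 1 Introduction

A spherical robot carries its motors and sensors inside a closed hull. In the yoke-pendulum design, one motor spins the hull and another swings a pendulum sideways. An operator who drives such a robot needs each steering command to have a repeatable effect.

The turning motion has been described with decoupled models [3] and through gyroscopic precession [4]. Changes of direction for a ball with an axisymmetric pendulum are studied in [5]. Singhal et al. [1, 2] develop a coupled model that captures lateral oscillations, or wobble. In [1], they integrate a simplified heading equation to obtain $\dot\phi=\mu\dot\psi\theta+c$, and set $c=0$ using the initial condition. This gives a formula for the turning radius, from which their wobble controller takes its set-points. In the full model, however, $c$ need not be constant.

The general mechanism is known: the momenta of a nonholonomic system obey a momentum equation, which need not be integrable [6]. Zenkov, Bloch and Marsden stabilize a unicycle with rider through the Lyapunov–Malkin theorem, which gives convergence to some nearby steady motion [7]. They also design controllers under the assumption that the momentum equation is integrable [8]. Vizi et al. classify the steady turns of a robotic unicycle and steer it by linear feedback [9, 10]. To our knowledge, none of these works determines how the selected steady motion drifts under repeated commands, or removes that drift with the drive motor.

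The contributions below all concern the model of [1].

- Section 2 reduces the heading equation exactly to $\dot c=-\chi\xi\dot v$ for $|\theta|<\pi/2$, where $\xi$ depends only on $\theta$ and $\beta$.
- Section 3 analyzes small commands near straight rolling. It gives the sum-of-cubes law and the sharp times for accumulating a bias, for the class of controllers defined in Section 2.3. It also evaluates the effect for the high-gain controller of [1], when $J_2>0$ and the speed is below a critical value.
- Section 4 designs a speed controller that keeps a zero bias at zero. It also erases an existing bias if the pendulum keeps moving in a sense made precise there.

## 2 Modeling and Dynamics

### 2.1 Lagrange D'Alembert equations

Following [1], the hull rolls without slipping and the yoke's $x$-axis stays horizontal. The inertia matrices are $\mathrm{diag}(I_h,I_h,I_h)$, $\mathrm{diag}(I_y,2I_y,I_y)$ and $\mathrm{diag}(I_p,0,I_p)$. The hull center $(X,Z)$ has velocity components $U_1=\dot X\cos\phi-\dot Z\sin\phi$ and $U_2=\dot X\sin\phi+\dot Z\cos\phi$. With $N=I_h+I_y(1+\cos^2\theta)+Ja^2$, the Lagrangian is

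$$
\begin{aligned}
\mathcal L={}&\frac{M}{2r_h^2}(U_1^2+U_2^2)-\frac{k}{r_h}(U_1a\dot\phi+U_2\dot a)+\tfrac12N\dot\phi^2+\tfrac12J\dot\alpha^2\\
&+\tfrac12(I_h+I_y)\dot\theta^2+\tfrac12I_h\dot\psi^2-I_h\dot\phi\dot\psi\sin\theta+G\cos\alpha .
\end{aligned}\tag{1}
$$

The constraints are $U_1=-r_h\sigma$ and $U_2=r_h\dot\theta$. Eliminating the multipliers gives the equations for $\phi,\theta,\beta,\psi$, in that order:

$$\dot P=k(\sigma\dot a+a\dot\phi\dot\theta),\tag{2}$$

$$\dot p=ka\dot\theta\dot\alpha-F,\tag{3}$$

$$T_p=J\ddot\alpha-k\ddot\theta\cos\alpha-(k\sigma+Ja\dot\phi)\dot\phi\cos\alpha+Ga,\tag{4}$$

$$T_s=I_h\frac{d}{dt}(\dot\psi-\dot\phi\sin\theta)+\cos\theta\,\big[M(\dot\sigma-\dot\phi\dot\theta)+k(a\ddot\phi+2\dot a\dot\phi)\big].\tag{5}$$

Here

$$
\begin{aligned}
P&=N\dot\phi+(ka-I_h\tan\theta)\sigma,\\
p&=(H+I_y-k\cos\alpha)\dot\theta+(J-k\cos\alpha)\dot\alpha,\\
F&=Ga+(H-k\cos\alpha)\sigma\dot\phi+(ka+I_y\sin\theta\cos\theta-Ja\cos\alpha)\dot\phi^2 .
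\end{aligned}
$$

For constant $\beta$ and $T_s=0$, equations (2), (3) and (5) reduce to the three nonlinear equations in Section 3.1 of [1].

### 2.2 Corrected speed and steering bias

Let $a$ range over $\mathbb R$ and consider the scalar equation

$$\frac{da}{d\theta}=h(\theta,a),\qquad h=\frac{a(ka-I_h\tan\theta)}{N}.$$

Since $N$ grows like $a^2$, the function $h$ is bounded on every strip $|\theta|\le\theta_1<\pi/2$. Every solution therefore exists on all of $(-\pi/2,\pi/2)$. Let $\xi(\theta,a)$ be the value at $\theta=0$ of the solution through $(\theta,a)$. Let $E=\exp\int_0^\theta(ka/N)\,d\theta$, with the integral taken along that solution. Both functions are analytic, with $E>0$ and $\xi_a=\partial\xi/\partial a>0$.

Put $\Upsilon=\dot a-h\dot\theta$. Along any motion, these definitions and (2) give

$$\dot\xi=\xi_a\Upsilon,\qquad \dot E=E_a\Upsilon+\frac{ka}{N}E\dot\theta,\qquad \dot P=k\sigma\Upsilon+\frac{ka}{N}P\dot\theta .$$

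Define

$$v=\frac{1}{E\xi_a}\Big(\sigma-\frac{PE_a}{kE}\Big),\qquad c=\frac{1}{I_0}\Big(\frac PE-k\xi v\Big).\tag{6}$$

Then $\frac{d}{dt}(P/E)=kv\dot\xi$. Moreover, each of the linear maps $(\dot\phi,\dot\psi)\mapsto(P,\sigma)\mapsto(P,v)\mapsto(c,v)$ is invertible. Differentiating $c$ proves the following.

**Theorem 1.** *For $|\theta|<\pi/2$, the pair $(c,v)$ is an invertible linear function of $(\dot\phi,\dot\psi)$. For all torques $T_s$ and $T_p$,*

$$\dot c=-\chi\,\xi\,\dot v.\tag{7}$$

The inverse of (6) is

$$P=E(I_0c+k\xi v),\qquad \sigma=(E\xi)_a\,v+E_a\,c/\chi.\tag{8}$$

Write $q=(\theta,\alpha,c)$ and $O_n=O(|q|^n)$. The definitions give $\xi=a-\chi a^2\theta+\frac12\mu a\theta^2+O_5$ and $E=1+\chi a\theta+O_4$. Near straight rolling, (8) therefore yields

$$
\begin{gathered}
\dot\phi=\mu\dot\psi\theta+c+O_3,\qquad v=v_1(\theta,\alpha)\dot\psi+v_2(\theta,\alpha)c,\\
v_1=1-\tfrac12(1+\mu)\theta^2+O_4,\qquad v_2=-\theta+O_3 .
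\end{gathered}\tag{9}
$$

Thus $c$ is a nonlinear version of the integration constant of [1]. When $\dot\psi$ is held constant, $v$ varies with the lean, and (7) allows $c$ to change.

### 2.3 Closed-loop system response

A *pendulum controller* determines $T_p$ and $\dot z$ as smooth functions of $(\theta,\alpha,\dot\theta,\dot\alpha,\dot\phi,\dot\psi,z,b)$. Here $z$ is an optional finite-dimensional internal state, and commands $b(t)$ are piecewise continuous. Both functions vanish at straight upright rolling with $z=0$ and $b=0$, at all speeds near $s$. We call the controller **admissible** if its closed loop, linearized with $\dot\psi=s$ and $c=0$, has two properties:

- It is exponentially stable in $(\theta,\alpha,\dot\theta,\dot\alpha,z)$.
- A constant $b\ne0$ gives a nonzero steady $\dot\phi$.

We consider both forms of speed regulation used in [1]: **constant speed**, $\eta\equiv0$, and the **proportional loop**, $T_s=-K_s\eta$ with $K_s>0$.

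Put $V=|\dot\theta|+|\dot\alpha|$. Substituting (9) into (7) gives

$$\dot c=g_1\dot\theta+g_2\dot\alpha-g_3\frac{d}{dt}(v_1\eta),\tag{10}$$

where the $g_i$ are functions of $q$ with

$$g_1=\chi\alpha\big(c+(1+\mu)s\theta\big)+O_4,\qquad g_2=O_4,\qquad g_3=\chi\alpha+O_3 .$$

For the proportional loop, eliminating $\ddot\phi$ between (2) and (5) gives

$$(H+O_2)\dot\eta+K_s\eta=R(q;\dot\theta,\dot\alpha)+O\big(|q|(|q|^2+|\eta|)V\big),\tag{11}$$

$$R=(Hc+Bs\theta-k\mu s\alpha)\dot\theta-2k(c+\mu s\theta)\dot\alpha,\qquad B=2\mu I_h+(1+\mu)M .$$

**Linearized motion.** With $c=0$ and $y=J_1\theta+J_2\alpha$, equation (3) linearizes to $\ddot y=-S\theta-G\alpha$. Hence

$$p=\dot y,\qquad D\theta=Gy+J_2\ddot y,\qquad D\alpha=-Sy-J_1\ddot y.\tag{12}$$

If $D=0$, then $y$ is an undamped oscillator for every torque. Admissibility therefore implies $D\ne0$.

**Nonlinear motion.** Let $w=(\theta,\alpha,\dot\theta,\dot\alpha,z,\eta)$, omitting $\eta$ at constant speed, and write $\dot w=f(w,c,b)$. Put $\mathbf A=f_w(0)$ and $\mathbf B=f_b(0)$. The speed error decouples in $\mathbf A$ with eigenvalue $-K_s/H$, so $\mathbf A$ is Hurwitz. The equation $f=0$ thus has a unique small solution $w_*(c,b)$. There $V=\eta=0$, so $\dot c=0$ and the motion is steady.

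Fix $\bar b$ and let $d=w-w_*(c,\bar b)$. Below, $C$ and $\lambda_0$ denote positive constants independent of the small parameters. Suppose that $|c|$, $|b|$, $|\bar b|$ and $|d(0)|$ are at most a small number $\varrho$. Equations (10) and (11) give $|\dot c|\le C|q||d|$. Consequently, as long as $d=O(\varrho)$,

$$\dot d=\mathbf Ad+\mathbf B(b-\bar b)+O\big(\varrho(|d|+|b-\bar b|)\big).$$

Let $d_{\rm lin}$ solve the linear part with the same initial value. Variation of constants and Gronwall's inequality give

$$|d|\le C\Theta,\qquad |d-d_{\rm lin}|\le C\varrho\,\Theta,\qquad \Theta(t)=e^{-\lambda_0t}|d(0)|+\sup|b-\bar b|.\tag{13}$$

In particular, $d$ does remain $O(\varrho)$.

If $b\equiv\bar b$ and $|c(0)|\le\varrho/2$, then $c$ changes by at most $C\varrho|d(0)|$. The motion converges exponentially to a steady motion that depends continuously on the initial state. This is the Lyapunov–Malkin behavior used in [7].

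## 3 Steady state analysis of repeated turning maneuvers

This section determines which steady motion is reached. We first simplify the bias equation, then apply it to step commands and to periodic commands.

### 3.1 Model simplification

Let $F_0(q)$ be $F$ at $\dot\psi=s$. Then $F_0=S\theta+G\alpha+(H-k)sc+O_3$ and $F-F_0=O(|q||\eta|)$. Let $\varpi$ be the one-form for which $p=\varpi(\dot q)$.

Since $D\ne0$, there are unique vector fields $Y_0,Y_1$ near $q=0$ that lie in the planes $dc=g_1d\theta+g_2d\alpha$ and satisfy

$$\varpi(Y_0)=0,\quad Y_0F_0=1,\qquad \varpi(Y_1)=1,\quad Y_1F_0=0 .$$

They have the expansions $Y_0=(-J_2,J_1,0)/D+O_2$ and $Y_1=(G,-S,0)/D+O_2$. By (10),

$$\dot q=pY_1+\ell Y_0-g_3\tfrac{d}{dt}(v_1\eta)\,\partial_c ,$$

where $\ell=S\dot\theta+G\dot\alpha+O(|q|V)$ is linear in $(\dot\theta,\dot\alpha)$.

Define a function $\bar c(q)$ in three steps. Set $\bar c=c$ on the curve $F_0=\theta=0$. Extend it to the surface $F_0=0$ by keeping it constant along $Y_1$. Then extend it to a neighborhood by keeping it constant along $Y_0$. Both extensions are transverse, so $\bar c$ is smooth and $\bar c=c+O_2$. Since $Y_1\bar c$ vanishes on $F_0=0$, we have $Y_1\bar c=\nu F_0$ for a smooth function $\nu$.

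Now apply $[Y_0,Y_1]$ to $\bar c$. The $\theta$ and $\alpha$ components of this bracket are $O_1$, so they contribute $O_2$. Its $c$ component is $D^{-1}\partial_\alpha g_1+O_2$. Therefore

$$\nu+F_0\,Y_0\nu=\frac{\chi}{D}\big(c+(1+\mu)s\theta\big)+O_2 .$$

Evaluating this identity and its derivatives along $Y_1$ and $Y_0$ at the origin gives

$$\nu(0)=0,\qquad Y_1\nu(0)=2\Lambda G,\qquad Y_0\nu(0)=-\Lambda J_2,\qquad \Lambda=\frac{\chi(1+\mu)s}{2D^2}.\tag{14}$$

Put $g_4=g_3\,\partial_c\bar c=\chi\alpha+O_2$ and define

$$\hat c=\bar c+\tfrac12\nu p^2+g_4v_1\eta=c+O\big(|q|(|q|+V+|\eta|)\big).$$

When we differentiate using (3), the terms $\nu F_0p$ and $g_4\frac{d}{dt}(v_1\eta)$ cancel. What remains is

$$\dot{\hat c}=\tfrac12p^2(pY_1\nu+\ell Y_0\nu)+ka\nu p\dot\theta\dot\alpha+\nu p(F_0-F)-\tfrac12p^2g_3\,\partial_c\nu\,\tfrac{d}{dt}(v_1\eta)+\dot g_4v_1\eta .$$

At constant speed, this is exactly a cubic form in $(\dot\theta,\dot\alpha)$ with coefficients depending on $q$. In general, $\frac{d}{dt}(v_1\eta)=O(|\eta|+|q|V)$ by (11). Using (14), we obtain

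$$\dot{\hat c}=Q(\dot\theta,\dot\alpha)+\chi\dot\alpha\eta+O\big(|q|(V^3+V|\eta|+\eta^2)\big),\tag{15}$$

$$Q=\Lambda(J_1\dot\theta+J_2\dot\alpha)^2\Big[G(J_1\dot\theta+J_2\dot\alpha)-\tfrac12J_2(S\dot\theta+G\dot\alpha)\Big].$$

On a linearized motion, $S\dot\theta+G\dot\alpha=-\ddot p$. If $p$ vanishes at both ends, integration by parts gives

$$\int Q\,dt=\Lambda\int(Gp^3-J_2\,p\,\dot p^2)\,dt.\tag{16}$$

### 3.2 Formulation of the bias after step commands

Let the speed be constant. Starting from straight upright rolling, apply commands $b_0=0,b_1,\dots,b_m=0$, each from the steady motion to which the previous one converges. Put $\Delta_i=b_i-b_{i-1}$, and assume that $|b_i|\le\varepsilon$ and $\sum|\Delta_i|^3\le\varepsilon$. Let $\kappa$ be the integral (16) over the linearized unit step response.

Suppose $|c|\le\varrho$ with $\varrho\ge C\varepsilon$, and take $\bar b=b_i$. Step $i$ starts with $d(0)=\Delta_i\mathbf A^{-1}\mathbf B+O(\varrho|\Delta_i|)$. By (13), its velocities are $\Delta_i$ times those of the unit step response, up to $O(\varrho|\Delta_i|e^{-\lambda_0t})$. By (15), the step changes $\hat c$ by $\kappa\Delta_i^3+O(\varrho|\Delta_i|^3)$, and any part of it changes $\hat c$ by $O(|\Delta_i|^3)$.

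First take $\varrho$ small and fixed. Then $|\hat c|\le C\varepsilon$, so $|c|\le C\varepsilon$ and $|c|$ never reaches $\varrho$. We may therefore repeat the estimate with $\varrho$ of order $\varepsilon$. In the final steady motion, $c=\hat c\,(1+O(\varepsilon))$. This proves the following.

**Theorem 2.** *At constant speed, for every admissible controller and all sufficiently small $\varepsilon$, a sequence of settled steps as above leaves the bias*

$$c=\kappa\sum_i\Delta_i^3+O\Big(\varepsilon\sum_i|\Delta_i|^3\Big),$$

*uniformly in the number of steps.*

For a single turn $0\to b\to0$, the maneuver simulated in [1], the cubes cancel. For an S-turn $0\to b\to-b\to0$, they sum to $-6b^3$.

### 3.3 Accumulation of the bias

A controller might be tuned so that $\kappa=0$. We show that other commands still produce drift, by constructing a suitable pulse and repeating it.

Let $q'=(\theta',\alpha',1)$ be the derivative of the steady value of $q$ with respect to $c$, at $c=b=0$. Write $R(q';\dot\theta,\dot\alpha)=R_1\dot\theta+R_2\dot\alpha$. For the proportional loop only, we assume

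$$R_1=H+Bs\theta'-k\mu s\alpha'\ne0.\tag{17}$$

**Pulses.** For $u\in C_c^\infty(0,\infty)$, the command $b_u=\det(\frac d{dt}-\mathbf A)u$ has the compactly supported linear response $\operatorname{adj}(\frac d{dt}-\mathbf A)\mathbf Bu$. Denote its angles by $\theta_u,\alpha_u$. Its $y$ component is $\Psi(\frac d{dt})u$ for a polynomial $\Psi$. Since the controller steers, $\Psi(0)\ne0$.

At constant speed, set $\eta_1=\eta_2=0$. For the proportional loop, define them from zero initial values by

$$H\dot\eta_1+K_s\eta_1=R(q';\dot\theta_u,\dot\alpha_u),\qquad H\dot\eta_2+K_s\eta_2=R\big((\theta_u,\alpha_u,0);\dot\theta_u,\dot\alpha_u\big).$$

Define a quadratic and a cubic form in $u$:

$$\kappa_2(u)=\chi\int\dot\alpha_u\eta_1\,dt,\qquad \kappa_3(u)=\int\big(Q(\dot\theta_u,\dot\alpha_u)+\chi\dot\alpha_u\eta_2\big)dt .$$

**The cubic form is nonzero.** Choose $u_0\ge0$ with $\int(u_0')^3\neq0$, and take $u(t)=u_0(t/\tau)$ with $\tau$ large. By (16),

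$$\int Q\,dt=\Lambda G\,\Psi(0)^3\,\tau^{-2}\int(u_0')^3+O(\tau^{-3}).$$

This settles the constant-speed case.

For the proportional loop, (12) gives $\alpha_u=-(S/G)\theta_u+O(\tau^{-2})$, and each time derivative gains a factor $\tau^{-1}$. Hence $K_s\eta_2=s(B+3k\mu S/G)\theta_u\dot\theta_u+O(\tau^{-2})$, and

$$\kappa_3=-\frac{\chi sS}{GK_s}\Big(B+\frac{3k\mu S}{G}\Big)\Big(\frac{G\Psi(0)}{D}\Big)^3\tau^{-1}\int u_0(u_0')^2+O(\tau^{-2})\ne0 .$$

**The quadratic form takes positive values.** For the proportional loop, (12) and Parseval's identity give

$$\kappa_2=\frac{\chi}{2\pi D^2}\int\frac{K_s\Omega^2(J_1\Omega^2-S)}{K_s^2+H^2\Omega^2}\Big[R_1(G-J_2\Omega^2)+R_2(J_1\Omega^2-S)\Big]\,|\Psi(i\Omega)\hat u(\Omega)|^2\,d\Omega .$$

At $\Omega^2=S/J_1$, the square bracket equals $R_1D/J_1\ne0$. The weight multiplying $|\Psi\hat u|^2$ therefore changes sign there. Choose $\Omega_0$ where it is positive and $\Psi(i\Omega_0)\ne0$. Then $u=u_0(t/\tau)\cos\Omega_0t$ has $\kappa_2>0$ for large $\tau$.

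Add to this pulse a small multiple of one with $\kappa_3\ne0$. The value of $\kappa_3$ is a nonzero polynomial in that multiple, so we can arrange $\kappa_2>0$ and $\kappa_3\ne0$ together. For either form of speed regulation, multiply $u$ by a constant so that $\kappa_3>0$ and $|b_u|\le1$.

**Repeating the pulse.** Apply $b(t)=\varepsilon\sum_{m\ge0}b_u(t-mL)$, where $u$ is supported in $(0,L)$. In this paragraph, $\theta_u,\alpha_u,\eta_1,\eta_2$ denote the corresponding sums of translates. Put $\mathcal E=|c|+\varepsilon$. While $|c|\le\varrho$, with $\varepsilon\le\varrho$, estimate (13) gives

$$q=cq'+\varepsilon(\theta_u,\alpha_u,0)+O(\varrho\mathcal E),\qquad(\dot\theta,\dot\alpha)=\varepsilon(\dot\theta_u,\dot\alpha_u)+O(\varrho\varepsilon),\qquad \hat c=c+O(\varrho\mathcal E).$$

At constant speed, each period increases $\hat c$ by $\varepsilon^3(\kappa_3+O(\varrho))$. For a small fixed $\varrho$, the bias thus reaches $\varrho/2$ within $O(\varepsilon^{-3})$ periods.

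For the proportional loop, $|\dot c|\le C\varepsilon\mathcal E$, so $\mathcal E(t')\le\mathcal E(t)e^{C\varepsilon|t-t'|}$. Variation of constants in (11) first gives $\eta=O(\varepsilon\mathcal E)$. Applied to the difference $\eta-\varepsilon c\eta_1-\varepsilon^2\eta_2$, whose forcing is $O(\varrho\varepsilon\mathcal E)$, it then gives

$$\eta=\varepsilon c\,\eta_1+\varepsilon^2\eta_2+O(\varrho\varepsilon\mathcal E).$$

By (15), one period changes $\hat c$ by

$$\varepsilon^2(\tilde\kappa_2c+\tilde\kappa_3\varepsilon)+O(\varrho\varepsilon^2\mathcal E),\tag{18}$$

with $c$ and $\mathcal E$ evaluated at the start of the period. Here $\tilde\kappa_i$ differs from $\kappa_i$ only through the exponentially decaying tails of $\eta_1,\eta_2$ from earlier pulses. Fix $L$ so large that $\kappa_i/2\le\tilde\kappa_i\le2\kappa_i$ in every period, and then fix $\varrho$ small.

If $\hat c\ge0$ at the start of a period, then $c\ge-C\varrho\mathcal E$. The increment (18) is then at least $C^{-1}\varepsilon^2(\hat c+\varepsilon)$. By induction, $\hat c+\varepsilon$ grows geometrically, and $c$ reaches $\varrho/2$ within $O(\varepsilon^{-2}\log(1/\varepsilon))$ periods.

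**Reaching a prescribed bias.** Switch the command off at a time $t$, no later than the first time $c=\varrho/2$. The limiting bias is $c(t)+O(\varepsilon)$. It is continuous in $t$ and zero for $t=0$, so it takes every value in $[0,\varrho/4]$. Replacing $u$ by $-u$ preserves $\kappa_2$ and reverses $\kappa_3$. The same argument applied to $-c$ gives the negative values.

**No command is faster.** Take any command with $|b|\le\varepsilon$ that leaves a bias $c_1$, where $0<|c_1|\le\varrho/4$. For small $\varepsilon$, $|c|$ must reach $|c_1|/2$ before the command ends, since otherwise it would change only by $O(\varepsilon)$ afterwards. Until that time, (13) gives $d=O(\varepsilon)$.

At constant speed, (15) gives $|\dot{\hat c}|\le C\varepsilon^3$. For the proportional loop, $\eta=O(\varepsilon\mathcal E)$ as above, so $|\dot{\hat c}|\le C\varepsilon^2(|\hat c|+\varepsilon)$. Integrating these inequalities gives lower bounds on the time that match the construction. With $c_0=\varrho/4$, we have proved the following.

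**Theorem 3.** *Fix an admissible controller and one of the two forms of speed regulation. For the proportional loop, assume (17). There is $c_0>0$ with the following property. For each $0<|c_1|\le c_0$ and all sufficiently small $\varepsilon$, some command with $|b|\le\varepsilon$, vanishing after a finite time $T$, makes the robot converge from straight upright rolling to a steady motion with bias exactly $c_1$. As $\varepsilon\to0$, the infimum of these times satisfies*

$$T\asymp\varepsilon^{-3}\ \text{ at constant speed},\qquad T\asymp\varepsilon^{-2}\log(1/\varepsilon)\ \text{ for the proportional loop}.$$

The final motion has $\dot\phi-\mu s\theta=c_1+O(|c_1|^3)$. With zero command, the robot therefore circles or leans by an amount independent of $\varepsilon$. Integral feedback of $\dot\phi$ can stop the circling, but it then leaves the camera tilted.

### 3.4 Analysis of the wobble controller

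The controller of [1] is $T_p=\gamma T_{p,\dot\theta}+\delta T_{p,\beta}$. Here $T_{p,\dot\theta}$ is the torque that would produce $\ddot\theta=-K_\theta\dot\theta$. With a zero rate set-point,

$$T_{p,\beta}=Ga+K_p(b-\beta)-K_d\dot\beta .$$

We take $\gamma,\delta>0$ with $\gamma+\delta=1$, which includes the choice $(0.9,0.1)$ made there. We fix $K_\theta>0$ and represent high gains by $K_p=n^2K_p^0$ and $K_d=nK_d^0$, with $K_p^0,K_d^0>0$ and $n$ large.

Assume $J_2>0$ and $J_2\omega^2<G$. For the inertias of [1], the first condition means $r_p>\frac34r_h$. The second is an upper bound on $|s|$.

**Stability.** By (3) and (4), $\partial\ddot\theta/\partial T_p=-J_2/(JJ_1+kJ_2)$ at the origin. The linearized law is therefore

$$T_p=T_{p,\beta}+\Gamma(\ddot\theta+K_\theta\dot\theta),\qquad\Gamma=\frac{\gamma(JJ_1+kJ_2)}{\delta J_2}>0 .$$

Equations (4) and (12) give $\Pi(\frac d{dt})y=-DK_pb$, where

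$$
\begin{aligned}
\Pi(\lambda)&=(J_1+J_2)(K_p+K_d\lambda)(\lambda^2+\omega^2)+\Pi_0(\lambda),\\
\Pi_0(\lambda)&=J\lambda^2(S+J_1\lambda^2)+\big((k+\Gamma)\lambda^2+\Gamma K_\theta\lambda+k\mu s^2\big)(G+J_2\lambda^2).
\end{aligned}
$$

Two roots of $\Pi$, divided by $n$, converge to the roots of a quadratic with positive coefficients. The other two are

$$i\omega-\frac{\Pi_0(i\omega)}{2i\omega(J_1+J_2)K_p}+O(n^{-3})$$

and its conjugate. Their real part is $-\Gamma K_\theta(G-J_2\omega^2)/\big(2(J_1+J_2)K_p\big)+O(n^{-3})$. All four roots are thus stable for large $n$.

**Precession rate.** To first order, a steady motion satisfies $K_p(\beta-b)=ks\dot\phi$ and $G\alpha=-(H-k)s\dot\phi$. With (9), this gives

$$\dot\phi=\frac{c-\mu sb}{1+S/G+k\mu s^2/K_p}.\tag{19}$$

The controller is therefore admissible. For $c=0$ and $K_p\to\infty$, equation (19) recovers the radius formula of [1]. A bias acts as an offset $-c/(\mu s)$ in the steering command.

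The same relations show that $R_1$ is a positive multiple of

$$H-(I_h+M/\mu-k)S/G-(I_h+M/\mu)k\mu s^2/K_p .$$

This is strictly decreasing in $s^2$. For given gains, (17) fails for at most one value of $|s|$.

**Step coefficient.** The unit step response $p$ has Laplace transform $-DK_p/\Pi$. A contour integral around the two fast roots shows that they contribute $O(n^{-1}e^{-\lambda_1nt})$ to $p$ and $O(e^{-\lambda_1nt})$ to $\dot p$, for a fixed $\lambda_1>0$. Their effect on (16) is $O(1/n)$.

The remaining part of $p$ is a damped sinusoid whose coefficients and exponents tend to those of $-D\sin(\omega t)/\big((J_1+J_2)\omega\big)$. Its integral (16) is a finite sum whose denominators tend to $\pm i\omega$ or $\pm3i\omega$. We may therefore pass to the limit term by term. The limiting integrals of $\sin^3\omega t$ and $\sin\omega t\cos^2\omega t$ are $2/(3\omega)$ and $1/(3\omega)$. Using $D=(J_1+J_2)(G-J_2\omega^2)$, we obtain the following.

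**Proposition 4.** *Under the assumptions of this subsection, the controller of [1] is admissible for large $n$, and*

$$\lim_{n\to\infty}\kappa=-\frac{\chi(1+\mu)\,s\,(G-J_2\omega^2)(2G-J_2\omega^2)}{6(G+S)^2}\ne0 .$$

As an illustration, take equal masses, $r_p=0.8r_h$, the inertias of [1], high gains and a low constant speed. Then $-\kappa/(\mu s)\approx0.61$. The leading term of Theorem 2 gives a permanent command offset of about $1.1^\circ$ after one S-turn of amplitude $10^\circ$.

## 4 Controller design

Theorem 3 suggests changing the speed controller instead of the pendulum controller. We have two objectives:

1. Repeatability: steering should create no bias.
2. Recalibration: a bias caused by a disturbance should decay during later steering.

### 4.1 Approach

We apply input-output feedback linearization to the corrected speed $v$. Enforcing a relation among the states by feedback is the idea behind virtual constraints, as in [11]. Here the relation is chosen to make the momentum equation integrable.

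The mass matrix of (2) and (5) is positive definite, so $\partial\ddot\psi/\partial T_s>0$. Neither equation contains $T_p$, and $\dot P$ contains no torque. It follows from (6) that $\dot v=f_v+g_vT_s$, where $f_v$ and $g_v$ are functions of the state and

$$g_v=\frac{\cos\theta}{E\xi_a}\,\frac{\partial\ddot\psi}{\partial T_s}>0\qquad\text{for }|\theta|<\pi/2 .$$

With gains $K_v>0$ and $K_c\ge0$, we choose

$$T_s=\frac{1}{g_v}\Big[-f_v-K_v\big(v-s-K_c\,\xi\,c\big)\Big].\tag{20}$$

The functions $\xi$ and $E$ depend only on the robot's parameters and can be computed offline.

### 4.2 Results

**Repeatability.** Under (20), the pair $(v-s,c)$ obeys the homogeneous linear system

$$\dot v=-K_v(v-s-K_c\xi c),\qquad\dot c=-\chi\xi\dot v.\tag{21}$$

If it starts at zero, it stays there. With $W=E\xi$, equation (8) then gives

$$\dot\psi=\frac{sW_a}{\cos\theta},\qquad \dot\phi=s\,\frac{kW-(ka-I_h\tan\theta)W_a}{N}.\tag{22}$$

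For small angles, $\dot\psi=s\big(1+\frac12(1+\mu)\theta^2+O_4\big)$, so the hull spins slightly faster when the robot leans. This correction is of second order and leaves the linearized wobble dynamics unchanged. For an admissible pendulum controller, (13) therefore holds on the set (22) for all time, with no variable $c$ left to drift.

**Uniqueness.** Suppose that smooth functions $\dot\psi(\theta,\alpha)$ and $\dot\phi(\theta,\alpha)$ satisfy (2) near the origin for all $\dot\theta,\dot\alpha$. Suppose also that $\dot\psi(0,\alpha)=s$ and $\dot\phi(0,0)=0$. Then $dc=-\chi\xi\,dv$, so $d\xi\wedge dv=0$ and $v$ depends only on $\xi$. Since $v=\dot\psi=s$ at $\theta=0$, we get $v\equiv s$ and $c\equiv0$. Thus (22) is locally the only such speed schedule.

**Recalibration.** Let $K_c>0$ and put

$$\zeta=\big(v-s,\ \sqrt{K_c/\chi}\,c\big)^\top,\qquad r=\big(1,\ -\sqrt{K_c\chi}\,\xi\big)^\top .$$

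Then (21) becomes $\dot\zeta=-K_vrr^\top\zeta$, so $|\zeta|$ never increases. The following estimate is the classical persistent excitation argument [12].

On an interval $[0,\tau]$, suppose that $|r|\le r_0$ and $\int(\xi-\bar\xi)^2dt\ge\vartheta>0$, where $\bar\xi$ is the mean of $\xi$. Put

$$\mathcal Z=\int_0^\tau(r^\top\zeta)^2dt=\frac{|\zeta(0)|^2-|\zeta(\tau)|^2}{2K_v}.$$

The Cauchy–Schwarz inequality gives $|\zeta(t)-\zeta(0)|\le K_vr_0\sqrt{\tau\mathcal Z}$. The matrix $\int rr^\top dt$ has determinant at least $\tau K_c\chi\vartheta$ and trace at most $\tau r_0^2$. Hence

$$\frac{K_c\chi\vartheta}{r_0^2}\,|\zeta(0)|^2\le\int_0^\tau\big(r^\top\zeta(0)\big)^2dt\le(1+K_vr_0^2\tau)^2\mathcal Z .$$

Every such interval therefore contracts $|\zeta|$ by a fixed factor. We have proved the following.

**Theorem 5.** *Use the speed law (20) with a constant speed command $s$.*

1. *Starting from straight upright rolling at speed $s$, equation (22) holds exactly for every pendulum torque, as long as $|\theta|<\pi/2$.*
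2. *For every admissible pendulum controller there is $\varepsilon_0>0$ with the following property. From the same start, any command with $|b|\le\varepsilon_0$ that is eventually constant leads to a steady motion depending only on its final value. If that value is zero, the steady motion is straight and upright.*
3. *If $K_c>0$, then $(v-s)^2+K_cc^2/\chi$ is nonincreasing along every motion with $|\theta|<\pi/2$. It decays exponentially if $\xi$ is bounded and, for some $\tau,\vartheta>0$, satisfies $\int(\xi-\bar\xi)^2dt\ge\vartheta$ on every interval of length $\tau$.*

Some excitation is unavoidable. By Brockett's condition [13], smooth time-invariant feedback can make an equilibrium asymptotically stable only if the attainable state derivatives cover a neighborhood of zero. Equation (7) excludes every derivative with $\dot v=0$ and $\dot c\ne0$.

## 5 Conclusion and future work

In the model of [1], speed and pendulum angle do not determine the turning radius. A third variable records the steering history. At constant speed, and under (17) with a proportional speed loop, arbitrarily small commands can move it by a fixed amount for every admissible pendulum controller. Regulating the corrected speed removes this drift exactly and leaves the linearized wobble control unchanged.

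The results are analytical and have not been tested in simulation or on hardware. The drift theorems are local to straight rolling, and the exact cancellation requires the model parameters to be known. Yoke pitch and pivoting friction would both alter (2), and including them is the natural next step. Measuring the residual curvature after one S-turn at several amplitudes would give a direct test of the cubic law.
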